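\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GNAVAR}{\textsc{G-NAVAR}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{When Can Interactions Hide from Their Gates?\\
A Sparsity Threshold for Gated Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If every gate of a fitted gated autoregression is close to one, is the fitted function close to additive? The \GNAVAR{} model of Kuskova, Zaytsev and Coppedge is trained by penalizing the distance of its gates from one, and it ranks modulators by that distance. We show that the answer depends on a count. Let the fitted model have $R$ source edges, and let the true regression function have $\Gamma$ gates. If $\Gamma<R$, the truth can be approximated arbitrarily well while all fitted gates tend to one, for every input distribution and however strong the interactions are. The penalty then vanishes along every minimizing sequence of the training objective. With one further edge, such a sequence can display any modulator ranking. Conversely, for nondegenerate truths the condition $\Gamma<R$ is necessary when each gated edge has one modulator, and also in a class of structures of arbitrary order that includes disjoint edges. Under arbitrary sharing of variables it is necessary up to a factor of $16$ for edges of equal order, and up to a logarithmic factor in general. The converses are lower bounds for limits of tensor decompositions whose terms coalesce. They grow like rank times order, beyond what ordinary border rank can detect. Finally, hiding leaves a trace: shrinking the penalty to $\varepsilon$ in the presence of an edge with $m$ modulators forces a base function to have mean of order at least $\varepsilon^{-(m+1)}$, and this exponent is attained.
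\end{abstract}

\section{Introduction}

Gated neural additive vector autoregression (\GNAVAR)~\cite{kzc} extends the additive model of~\cite{navar} by multiplying the contribution of each source by positive gates, one per candidate modulator. Kuskova, Zaytsev and Coppedge prove that the gates are identifiable when the support is rich and the candidate sets of different edges are suitably separated. In practice those sets are unknown. Their implementation therefore gives each edge a gate for every other variable and relies on an $L^1$ penalty to pull unnecessary gates to one. The gates that remain far from one are reported as modulators.

This procedure rests on a continuity principle. A model whose gates equal one is additive, so a model whose gates are near one should be nearly additive, and a strong interaction should leave some gate far from one. We ask when the principle is true. We call a function \emph{hidden} if it can be approximated while all gates tend to one.

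The principle fails for sparse interaction structures, which are the ones the penalty is meant to find. The failure occurs with independent inputs and unlimited data, so no screen of the input support can exclude it. Write $R$ for the number of fitted source edges and $\Gamma$ for the number of true gates. We prove four things.

\begin{itemize}
\item Every truth with $\Gamma<R$ is hidden (Proposition~\ref{prop:hide}). If $\Gamma\le R-2$, nearly optimal fits realize any ranking of the modulators of a chosen edge (Corollary~\ref{cor:rank}).

\item The threshold is exact for nondegenerate truths with one modulator per gated edge, and for a class that includes all disjoint structures (Theorem~\ref{thm:main}).

\item With no restriction on shared variables, hiding $r$ nondegenerate edges of $m$ modulators each takes at least $rm/16$ fitted edges, while $rm+1$ suffice.

\item Hiding forces the means of the base functions to diverge, at a rate that we determine (Proposition~\ref{prop:rate}). This gives a check that can be run on a single fit.
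\end{itemize}

The construction is elementary and uses polynomial interpolation. Most of the work is in the converses. These must exclude cancellation among diverging terms at arbitrarily many scales, which uniqueness theorems for exact decompositions do not address.

\section{The Penalized Model}

Fix a square-integrable target $Y$, and let $x=(x_1,\dots,x_n)$ be the lag blocks of the input series, with joint law $p$. Let $J\subseteq\{1,\dots,n\}$ be the set of fitted sources and $R=|J|\ge1$. When every input is a source, $R=n$. A \emph{representation} $\theta$ specifies
\[
 h_\theta(x)=\beta+\sum_{j\in J}f_j(x_j)\prod_{k\ne j}g_{jk}(x_k),\qquad g_{jk}>0 .
\]
As in the theory of~\cite{kzc}, bases and gates range over functions, without a fixed network size. Throughout, individual factors are integrable and each summand is square-integrable.

We formalize the gate penalty and the training objective as
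\begin{align*}
 \Pi(\theta)&=\sum_{j\in J}\sum_{k\ne j}\E|g_{jk}-1|,\\
 \mathcal L_\lambda(\theta)&=\E(Y-h_\theta)^2+\lambda\Pi(\theta).
\end{align*}
The \emph{score} used in~\cite{kzc} to rank modulators is $\E(g_{jk}-1)^2$.

The truth $h=\E[Y\mid x]$ has the form
\begin{equation}\label{eq:truth}
 h=\sum_{k=1}^nA_k(x_k)+\sum_{a=1}^r\prod_{k\in S_a}y_{ak}(x_k),
\end{equation}
where $r\ge1$ and $|S_a|=m_a+1\ge2$. We call the $r$ products the \emph{true edges} and put $\Gamma=\sum_am_a$. For a \GNAVAR{} truth, $S_a$ consists of a source and its $m_a$ modulators, ungated edges go into the additive part, and $\Gamma$ is the number of gates.

\begin{definition}[Hidden function]
The function $h$ is \emph{hidden} if there is a sequence of representations with $\|h_\theta-h\|_{L^2(p)}\to0$ and $\Pi(\theta)\to0$.
\end{definition}

Equivalently, $\inf\mathcal L_\lambda$ equals the noise floor $\E(Y-h)^2$ for one, and then for every, $\lambda>0$. The gauge condition $\E g_{jk}=1$ of~\cite{kzc} does not affect the definition. Indeed, the gate means tend to one and can be absorbed into the bases.

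The converses, but not the construction, need the true factors to be distinguishable.

\begin{assumption}[Nondegeneracy]\label{ass:nd}
There are a product probability measure $\nu=\bigotimes_k\nu_k$ and a constant $c_0>0$ with $p\ge c_0\nu$. For each $k$, the constant $1$ and the factors $\{y_{ak}:k\in S_a\}$ are linearly independent in $L^1(\nu_k)$.
\end{assumption}

The first condition holds for independent inputs, and whenever $p$ has a density bounded below on some box. For a variable in only one true edge, the second says that its factor is not $\nu_k$-almost surely constant.

\section{Why the Gate Penalty Fails}

A single idle edge is enough to erase a gate, with no barrier in the objective along the way.

\begin{proposition}[A descending path of exact fits]\label{prop:path}
Let $h=f(x_1)g(x_2)$ with $f$ bounded, $g>0$ and $\alpha=\E|g-1|>0$. Suppose $1,2\in J$. There is a path of exact representations, starting from the true one, along which $\Pi$ never increases and tends to zero.
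\end{proposition}

\begin{proof}
Fix $C>\max\{\|f\|_\infty,\E|f|/\alpha\}$. First move the constant $C$ from the intercept to the idle base $f_2$, which changes neither the fit nor the penalty. For $\tau\ge1$,
\[
 fg=\tau f\Big(1+\frac{g-1}{\tau}\Big)
   +C\tau^2\Big(1-\frac{(\tau-1)f}{C\tau^2}\Big)-C\tau^2 .
\]
The terms are edge $1$, edge $2$ and the intercept. Both gates are positive. The penalty is $\alpha/\tau+(\tau-1)\E|f|/(C\tau^2)$, which has negative derivative for $\tau\ge1$ and tends to zero.
\end{proof}

Edge $1$ now carries the interaction together with a large additive error, and edge $2$ cancels that error. In general, each true gate costs one fitted edge, and all the additive errors can be cancelled by one more.

\begin{proposition}[Hiding below the threshold]\label{prop:hide}
For any law $p$, if $\Gamma<R$ then $h$ is hidden. The fitted gates can be chosen to tend to one uniformly.
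\end{proposition}

\begin{proof}
Clipping the functions in~\eqref{eq:truth} at a growing level approximates $h$ in $L^2(p)$, by dominated convergence. We may therefore assume they are bounded. Any product $c\prod_k(1+u_k(x_k))$ with $\|u_k\|_\infty<1$ can be placed on any source $j$, by taking $f_j=c(1+u_j)$ and $g_{jk}=1+u_k$.

Fix a true edge, drop its index, and let $\gamma(t)=\prod_{k\in S}(1+ty_k)$. The polynomial $(\gamma(t)-1-t\sum_ky_k)/t^2$ has degree at most $m-1$, and its coefficient of $t^{m-1}$ is $\prod_ky_k$. Lagrange interpolation at $t_i=i\varepsilon$, $1\le i\le m$, gives
\[
 \prod_{k\in S}y_k=\sum_{i=1}^m
 \frac{\gamma(t_i)-1-t_i\sum_ky_k}{t_i^2\prod_{l\ne i}(t_i-t_l)} .
\]
Summing over the true edges writes $h$ exactly as $\Gamma$ fitted edges, with gates within $O(\varepsilon)$ of one, plus a bounded additive function $\sum_kD_k(x_k)$. For this fixed $\varepsilon$,
\[
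 C\prod_k\Big(1+\frac{D_k}{C}\Big)-C\longrightarrow\sum_kD_k
\]
uniformly as $C\to\infty$. The left side uses one edge and the intercept, and its gates tend to one. Give any remaining edges zero bases and trivial gates. Now let $\varepsilon\to0$, choosing $C$ large enough for each $\varepsilon$.
\end{proof}

\section{Threshold Theory}

We now bound the number of edges that hiding requires. Until Section~\ref{sec:main}, suppose that Assumption~\ref{ass:nd} holds and that $h$ is hidden. We suppress the index of the approximating sequence and pass to subsequences freely. The notation $u\gtrsim v$ means that $u\ge cv$ eventually, with $c>0$ independent of that index.

\subsection{Reduction to finite tensors}

Let $V_k$ be the Euclidean space with orthonormal basis $o_k$ and $\{e_{ak}:k\in S_a\}$. Stars denote the dual coordinate forms. By linear independence and the Hahn--Banach theorem, there is a map $\Lambda_k:L^1(\nu_k)\to V_k$, given by integration against bounded functions, with
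\[
 \Lambda_k1=o_k,\qquad \Lambda_ky_{ak}=e_{ak}.
\]
The product map $\Lambda=\bigotimes_k\Lambda_k$ is bounded on $L^1(\nu)$, and hence on $L^2(p)$.

Put $Q_{ak}=e_{ak}$ for $k\in S_a$, and $Q_{ak}=o_k$ otherwise. Write $Q_a=\bigotimes_kQ_{ak}$ and $o=\bigotimes_ko_k$. The \emph{degree} of a basis tensor is the number of its factors different from $o_k$. Then
\[
 T:=\Lambda h=T_1+\sum_aQ_a,
\]
where $T_1$ is a combination of basis tensors of degree at most one.

Let $P_j=\bigotimes_kv_{jk}$ be the image of fitted edge $j$, where $v_{jj}=\Lambda_jf_j$ and $v_{jk}=\Lambda_kg_{jk}$. For the intercept put $P_0=o$, $v_{0k}=o_k$ and $J_0=J\cup\{0\}$. Hiding gives
\begin{equation}\label{eq:limit}
 \beta P_0+\sum_{j\in J}P_j\to T,\qquad v_{jk}\to o_k\quad(k\ne j).
\end{equation}
Nothing is known about $\beta$ or $v_{jj}$. Perturbing the factors by sufficiently small amounts at each index preserves~\eqref{eq:limit}. For a set $U$ of variables, a superscript $U$ on a product tensor keeps only its factors in $U$.

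A \emph{witness} is a bounded sequence of linear forms $\Phi$ on $\bigotimes_kV_k$ such that $\Phi(P_j)=0$ for all $j\in J_0$ and $\Phi(T)\to1$. By~\eqref{eq:limit}, no subsequence has a witness. When $R$ is too small, we will build witnesses using the forms
\begin{equation}\label{eq:kill}
 \kappa^j_{ak}=e_{ak}^*-\frac{e_{ak}^*(v_{jk})}{o_k^*(v_{jk})}\,o_k^*,
 \qquad k\in S_a,\ k\ne j .
\end{equation}
The form $\kappa^j_{ak}$ vanishes on $v_{jk}$ and converges to $e_{ak}^*$.

\subsection{A second-order bound}

\begin{proposition}[More fitted edges than true edges]\label{prop:second}
We have $R\ge r+1$.
\end{proposition}

\begin{proof}
Choose two variables in each $S_a$. Apply the linear maps that fix $o_k$ and the chosen $e_{ak}$, and send every other $e_{ak}$ to $o_k$. This preserves the form of~\eqref{eq:limit}, so we may assume $|S_a|=2$ for all $a$.

Perturb $v_{jj}$ so that its $o_j$-coordinate is nonzero. For $j\in J$ we can then write
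\[
 P_j=\alpha_j\bigotimes_k(o_k+w_{jk}),\qquad w_{jk}\perp o_k,
\]
with $w_{jk}\to0$ for $k\ne j$. Stack the blocks $w_{jk}$ into $w_j\in\R^{2r}$, and set
\[
 \mu=\sum_{j\in J}\alpha_jw_j,\qquad M=\sum_{j\in J}\alpha_jw_jw_j^\top .
\]
The coordinates of degree one in~\eqref{eq:limit} show that $\mu$ is bounded. Those of degree two show that, for $k\ne l$, the entry of $M$ indexed by $(e_{ak},e_{bl})$ tends to $\delta_{ab}$. The diagonal blocks of $M$ may diverge.

Let $\Theta$ act on block $k$ as multiplication by $k$. The commutator $\Theta M-M\Theta$ does not involve the diagonal blocks. It converges to a direct sum of $r$ nonzero skew $2\times2$ matrices, which has rank $2r$. If the singular value $\sigma_r(M)$ tended to zero along a subsequence, $M$ would be within $o(1)$ of rank $r-1$, and this limit would have rank at most $2r-2$. Hence $\sigma_r(M)\gtrsim1$, and in particular $R\ge r$.

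Suppose $R=r$. Then the $w_j$ are independent, all $\alpha_j$ are nonzero, and $\mu$ lies in the range of $M$. The vector $z=M^+\mu$ is bounded, where $+$ denotes the pseudoinverse. Comparing coefficients in $Mz=\mu$ gives $w_j^\top z=1$ for every $j\in J$. Thus $\|w_j\|\gtrsim1$, and so $\|w_{jj}\|\gtrsim1$.

Let $L=\max_j|\alpha_j|\|w_{jj}\|$, attained at $j_*$. Every $\alpha_j$ is $O(L)$, so block $j_*$ of $\mu$ has norm $(1+o(1))L$. Therefore $L$ is bounded. For $k\ne l$, each term $\alpha_jw_{jk}w_{jl}^\top$ now tends to zero, because at least one of $k,l$ differs from $j$. This contradicts the limit of the off-diagonal blocks of $M$.
\end{proof}

\subsection{Edges of arbitrary order with two ends}

Proposition~\ref{prop:second} matches the construction when every $m_a=1$. To count all the gates of longer edges, we eliminate the fitted terms one at a time.

\begin{definition}[Two-ended structure]
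The true edges are \emph{two-ended} if there are disjoint sets $E,E'$ of variables such that each $S_a$ meets each of them in exactly one variable, and each variable outside $E\cup E'$ belongs to at most one $S_a$. The $m_a-1$ variables in $S_a\setminus(E\cup E')$ are \emph{interior} to $a$.
\end{definition}

Disjoint edges are two-ended. So is every structure in which each true edge has at most one variable that it shares with others.

\begin{proposition}[Exact count for two-ended structures]\label{prop:ends}
If the true edges are two-ended, then $R\ge\Gamma+1$.
\end{proposition}

\begin{proof}
Suppose $R\le\Gamma$. Pick $j_1\in J$, and interchange $E$ and $E'$ if necessary so that $j_1\notin E$. Write $l_a\in E$ and $l_a'\in E'$ for the ends of $S_a$.

We maintain a set $U$ of used variables, disjoint from $E'$, a set of processed indices in $J$, and a set of live true edges. Each live $a$ has a bounded sequence of forms $\Phi_a$ on $\bigotimes_{k\in U}V_k$ satisfying
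\begin{equation}\label{eq:inv}
\begin{aligned}
 \Phi_a(P_j^U)&=0&&\text{for processed }j,\\
 \Phi_a(Q_b^U)&\to\delta_{ab}&&\text{for live }b,\\
 \Phi_a(o^U)&\to0 .
\end{aligned}
\end{equation}
Initially $U=E$, only $j_1$ is processed, all edges are live, and
\[
 \Phi_a=\kappa^{j_1}_{al_a}\otimes\bigotimes_{k\in E\setminus\{l_a\}}o_k^* .
\]
The \emph{budget} of a live edge is one plus its number of unused interior variables. The total budget starts at $\Gamma$, which exceeds the number $R-1$ of unprocessed indices. Each step below lowers both numbers by one, so some edge always remains live.

\emph{Elimination.} For each unprocessed $j$, choose a \emph{leader}: a live $a$ that maximizes $|\Phi_a(P_j^U)|$ along a subsequence. Call $j$ \emph{blocked} if the variable $j$ is the only unused interior variable of its leader.

Suppose $j$ is not blocked, and let $a$ be its leader. For live $b\ne a$, put $\xi_b=\Phi_b(P_j^U)/\Phi_a(P_j^U)$, with $0/0=0$. Then $|\xi_b|\le1$. If $a$ has an unused interior variable $k\ne j$, add $k$ to $U$ and replace the forms simultaneously by
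\[
 \Phi_a\otimes\kappa^j_{ak},\qquad
 (\Phi_b-\xi_b\Phi_a)\otimes o_k^*\quad(b\ne a).
\]
All the new forms vanish on term $j$. The other conditions in~\eqref{eq:inv} persist, because $o_k^*(Q_{ak})=0$ and $Q_{bk}=o_k$ for $b\ne a$. If instead $a$ has no unused interior variable, remove it from the live set and replace each remaining $\Phi_b$ by $\Phi_b-\xi_b\Phi_a$. This also preserves~\eqref{eq:inv}. In both cases mark $j$ as processed.

\emph{Completion.} If all indices are eventually processed, take any live $a$, put $\Psi=\Phi_a$, and set
\begin{equation}\label{eq:complete}
 \Phi=\Psi\otimes\bigotimes_{k\notin U}Q_{ak}^* .
\end{equation}
This vanishes on $P_j$ for $j\in J$. It vanishes on $P_0$ through its factor at $l_a'$.

Otherwise the process stops with $u\ge1$ unprocessed indices, all blocked. Their leaders are distinct. Choose a nontrivial linear combination $\Psi$ of the $u$ leaders' forms that vanishes on $u-1$ of the corresponding $P_j^U$. Scale it so that a coefficient of largest absolute value equals $1$. Along a subsequence, that coefficient belongs to a fixed leader $a$. The last index $j$ is an interior variable, so $j\ne l_a'$. Use~\eqref{eq:complete} with the factor at $l_a'$ replaced by $\kappa^j_{al_a'}$. The resulting form vanishes on every fitted edge. It vanishes on $P_0$ through the unused interior variable of $a$.

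In either case $\Phi$ is bounded, $\Phi(Q_a)\to1$, and the factor at $l_a'$ tends to $e^*_{al_a'}$. Hence $\Phi(Q_b)\to0$ for every $b\ne a$, live or not. A basis tensor of degree at most one either has the factor $o_{l_a'}$ or agrees with $o$ on $U$, so $\Phi(T_1)\to0$. Thus $\Phi$ is a witness, a contradiction.
\end{proof}

\subsection{Arbitrary sharing of variables}

A variable shared by $d$ true edges should eliminate about $d$ fitted terms at once. The difficulty is that the span of nearly coincident vectors can have any limiting directions, and these depend on which vectors are chosen. The next lemma supplies many choices that all have the same exceptional subspace. The price is one term left over.

\begin{lemma}[Balanced elimination]\label{lem:balance}
Let $u_1,\dots,u_N$ be sequences in a Euclidean space $W$, and let $1\le i\le N$. Suppose that any $i$ of the vectors are independent at each index. Along a subsequence, there are a subspace $Z\subset W$ of dimension $i-1$ and a matroid on $\{1,\dots,N\}$ with the following properties.
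\begin{enumerate}
\item Its rank function satisfies $\rho(X)\ge i|X|/N$ for all $X$.
\item Let $I$ be independent in the matroid, and let $q\in W\setminus Z$. Along a further subsequence, there are bounded linear forms $\phi$ with $\phi(q)=1$ that vanish on $u_j$ for all $j\in I$, with at most one fixed exception.
\end{enumerate}
Both properties persist on passing to any subsequence.
\end{lemma}

\begin{proof}
For an $i$-element set $I$, let $\vol(I)>0$ be the volume spanned by its vectors. At each index consider the function
\[
 w\longmapsto\max_{|I|=i}\Big(\log\vol(I)+\sum_{j\in I}w_j\Big)-\frac iN\sum_{j=1}^Nw_j .
\]
It is convex and piecewise affine. It is bounded below, as one sees by replacing the maximum by the average, so it has a minimizer. At a minimizer, $(i/N,\dots,i/N)$ is a convex combination of the indicator vectors of the maximizing sets. Rescale $u_j$ by $e^{w_j}$, which does not affect the conclusion. The maximizing sets are now those of largest volume.

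Pass to a subsequence on which this family of sets is constant, all ratios $\vol(I)/\max_{I'}\vol(I')$ converge, and the spans of all $i$-element sets converge. Let $\mathcal B$ consist of the sets whose limiting ratio is positive. Fix a linear map $\pi:W\to\R^i$ that is injective on each of the finitely many limiting spans. The absolute values of the maximal minors of $(\pi u_1,\dots,\pi u_N)$ are then comparable to the corresponding volumes. So $\mathcal B$ is the support of the Pl\"ucker coordinates of a subsequential limit of the row spaces, and is therefore the set of bases of a matroid. It contains the maximizing sets. Averaging $|I\cap X|$ over these proves (1).

Let $G$ be the matrix with columns $u_j$, scaled by a common factor so that $\sigma_i(G)=1$. Let $Z$ be a subsequential limit of the span of its first $i-1$ left singular vectors. It suffices to prove (2) for $I\in\mathcal B$. By the Cauchy--Binet formula,
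\[
 \prod_{t\le i}\sigma_t(G_I)=\vol(I)\gtrsim\prod_{t\le i}\sigma_t(G).
\]
Since $\sigma_t(G_I)\le\sigma_t(G)$ for every $t$, we get $\sigma_i(G_I)\gtrsim1$. Thus $G_I^+$ is bounded.

Write $q=G_Ic+z$, where $c=G_I^+q$ and $z$ is orthogonal to the columns of $G_I$. The distance from $G_Ic$ to the span of the first $i-1$ left singular vectors of $G$ is at most $\|c\|$. As $q\notin Z$, it follows that $\|c\|+\|z\|\gtrsim1$. Along a subsequence, either $\|z\|\gtrsim1$ or $|c_j|\gtrsim1$ for a fixed $j\in I$. In the first case take $\phi=z^\top/\|z\|^2$. In the second, take row $j$ of $G_I^+$ divided by $c_j$. It vanishes on the other columns because $G_I^+G_I$ is the identity.
\end{proof}

We combine this lemma with the matroid partition theorem~\cite{ef}. Given matroids with rank functions $\rho_\ell$ on one finite ground set, that set can be partitioned into parts $I_\ell$, each independent in the corresponding matroid, if and only if $|X|\le\sum_\ell\rho_\ell(X)$ for every subset $X$.

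Let $r_m$ denote the number of true edges with $m_a\ge m$.

\begin{proposition}[Count under arbitrary sharing]\label{prop:general}
For every $m\ge1$, we have $mr_m\le16R$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:second} settles $m\le16$. Let $m\ge17$ and $r_m\ge1$, and call an edge \emph{long} if $m_a\ge m$.

\emph{Step 1: group the variables.} Assign the variables independently and uniformly to groups $U_1,\dots,U_m$. A long edge meets a given group with probability at least $1-e^{-1}>5/8$. We can thus fix a partition with $\sum_\ell d_\ell\ge5mr_m/8$, where $d_\ell$ is the number of long edges meeting $U_\ell$. The tensors $Q_a^{U_\ell}$ of these $d_\ell$ edges are distinct basis tensors.

Perturb the factors in~\eqref{eq:limit} so that, for each $\ell$, any $d_\ell$ of the $N=R+1$ tensors $P_j^{U_\ell}$, $j\in J_0$, are independent. This holds for generic factors, because product tensors span the space. Note that $d_\ell\le r<N$. Apply Lemma~\ref{lem:balance} in each group for each $1\le i\le d_\ell$, obtaining matroids $\mathcal M_{\ell,i}$ and subspaces $Z_{\ell,i}$.

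\emph{Step 2: select a true edge.} For a long edge $a$ meeting $U_\ell$, let $i_\ell(a)$ be the largest $i\le d_\ell$ with $Q_a^{U_\ell}\notin Z_{\ell,i}$. It exists because $Z_{\ell,1}=0$. Since $\dim Z_{\ell,i}=i-1$, at least $d_\ell-i+1$ edges have $i_\ell(a)\ge i$. Summing and using the Cauchy--Schwarz inequality gives
\[
 \sum_\ell\sum_ai_\ell(a)\ge\frac12\sum_\ell d_\ell^2\ge\frac{25}{128}mr_m^2 .
\]
Hence some long edge $a$ has $\sum_{\ell\in H}i_\ell(a)\ge25mr_m/128$, where $H$ indexes the groups it meets. Each summand is at most $r_m$, so $|H|\ge4$. Let $H'\subset H$ index the $\lfloor|H|/2\rfloor$ largest summands. Then
\[
 \sum_{\ell\in H'}i_\ell(a)\ge\frac{r_m}2\Big(\frac{25m}{128}-1\Big)\ge\frac{mr_m}{16}.
\]
It remains to show that the integer on the left is less than $N$.

\emph{Step 3: build a witness.} Suppose it is at least $N$. By Lemma~\ref{lem:balance}(1) and matroid partition, $J_0$ splits into sets $I_\ell$, $\ell\in H'$, independent in $\mathcal M_{\ell,i_\ell(a)}$. Lemma~\ref{lem:balance}(2) gives bounded forms $\phi_\ell$ with $\phi_\ell(Q_a^{U_\ell})=1$ that vanish on $P_j^{U_\ell}$ for all but at most one $j\in I_\ell$. Let $X$ be the set of exceptions, so $|X|\le|H'|$.

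Choose one variable of $S_a$ from each group in $H\setminus H'$. These form a set $F$ with $|F|\ge\max\{2,|X|\}$. There is an injection $k:X\to F$ with $k(j)\ne j$. Indeed, one index has at least one admissible variable, and any two indices together admit all of $F$, so Hall's condition holds.

Let $\Phi$ be the product of the forms $\phi_\ell$ on the groups in $H'$, the forms $\kappa^j_{a,k(j)}$ for $j\in X$, and $Q_{ak}^*$ on all other variables. It is bounded, vanishes on every $P_j$, and satisfies $\Phi(Q_a)\to1$. At each $k\in F$ its factor tends to $e_{ak}^*$. One such factor gives $\Phi(Q_b)\to0$ for $b\ne a$, and two give $\Phi(T_1)\to0$. Thus $\Phi$ is a witness, a contradiction.
\end{proof}

\subsection{The main theorem}\label{sec:main}

\begin{theorem}[Threshold for hidden interactions]\label{thm:main}
Let $h$ be as in~\eqref{eq:truth}, with $\Gamma$ gates, and let the fitted model have $R$ edges. If $\Gamma<R$, then $h$ is hidden. Under Assumption~\ref{ass:nd}, the following also hold.
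\begin{enumerate}
\item If every $m_a=1$, or if the true edges are two-ended, then $h$ is hidden if and only if $\Gamma<R$.
\item If all $m_a$ are equal and $h$ is hidden, then $\Gamma\le16R$.
\item For any structure, if $h$ is hidden, then
\[
 \Gamma\le16R\big(1+\log\max_am_a\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:hide}. Claim (1) follows from Propositions~\ref{prop:second} and~\ref{prop:ends}, since $\Gamma=r$ when every $m_a=1$. Claim (2) is Proposition~\ref{prop:general} at the common value of $m_a$. For (3), write $\Gamma=\sum_mr_m$ and sum the bounds $r_m\le16R/m$ over $m\le\max_am_a$.
\end{proof}

The construction controls the gates uniformly, while the converses use only their $L^1$ convergence. The theorem therefore also holds when hiding is defined through the scores, or through any $L^q$ distance from one with $1\le q\le\infty$.

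\begin{corollary}[No minimizer, and arbitrary rankings]\label{cor:rank}
Let $\lambda>0$.
\begin{enumerate}
\item If $\Gamma<R$, then $\Pi\to0$ along every minimizing sequence of $\mathcal L_\lambda$. Under Assumption~\ref{ass:nd}, there is no minimizer.
\item Suppose $\Gamma\le R-2$ and no input is almost surely constant. Fix $j\in J$, a bounded function $f$, and numbers $\omega_k>0$ for $k\ne j$. There is a minimizing sequence, indexed by $\delta\to0$, in which $f_j=f$, the gate $g_{jk}$ has score $\delta^2\omega_k$, and every gate on another edge has score at most $\delta^4$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (1) the infimum is the noise floor, so both the approximation error and the penalty must vanish. A minimizer would make $h$ additive almost surely. Then $\Lambda h$ would have no component of degree two or more, which is false.

For (2), choose bounded centered functions $\psi_k(x_k)$ with $\E\psi_k^2=\omega_k$, and put $g_{jk}=1+\delta\psi_k$. Edge $j$ converges uniformly to $f$. The function $h-f$ has the form~\eqref{eq:truth} with the same $\Gamma$. By Proposition~\ref{prop:hide}, the other $R-1$ edges approximate it within $\delta$, using gates uniformly within $\delta^2$ of one.
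\end{proof}

\noindent\emph{Practical reading.} Below the threshold, no value of $\lambda$ makes the objective favor the true gates. This is also a finite-sample phenomenon. Taking $p$ to be the empirical law shows that the infimum of the penalized training loss is at most the \emph{unpenalized} loss of any model with fewer than $R$ gates. When $h$ is not hidden, accurate fits must keep some gate away from one, although the theorem does not say which.

\section{A Post-Fit Diagnostic}

In Proposition~\ref{prop:path}, the idle base acquires a large constant value. Every way of hiding has this feature. Define
\[
 B(\theta)=\max_{j\in J}\Big|\int f_j\,d\nu_j\Big| .
\]
For independent inputs we can take $\nu=p$, and $B$ is then the largest absolute mean of a base.

\begin{proposition}[Hiding requires large base means]\label{prop:rate}
Let Assumption~\ref{ass:nd} hold, and put $m=\max_am_a$. There are $c,\delta>0$ such that every representation with $\|h_\theta-h\|_{L^2(p)}\le\delta$ satisfies
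\[
 \Pi(\theta)\ge c\,(1+B(\theta))^{-1/(m+1)} .
\]
The exponent is attained by exact fits whenever $h$ is a \GNAVAR{} function with bounded factors and at most $R$ bases and gates in total.
\end{proposition}

\begin{proof}
We may assume that $\Pi$ is below a small fixed constant. Choose $a$ with $m_a=m$, and put $\ell_k=e_{ak}^*\Lambda_k$ for $k\in S_a$. Since $\ell_k(1)=0$, we have $\ell_k(g_{jk})=O(\Pi)$. Also $\int g_{jk}\,d\nu_k=1+O(\Pi)$.

For $j\in J\cap S_a$, apply $\ell_j$ to $h_\theta$ in variable $j$ and integrate out the other variables against $\nu$. The result is $O(1)$, and it equals $\ell_j(f_j)(1+O(\Pi))+O(B\Pi)$. Hence $\ell_j(f_j)=O(1+B\Pi)$.

Now apply $\ell_k$ in every variable of $S_a$ and integrate out the rest. This functional equals $1$ on $h$, and so is at least $1/2$ on $h_\theta$ for small $\delta$. A fitted edge with its source in $S_a$ contributes $O((1+B\Pi)\Pi^m)$. Any other contributes $O(B\Pi^{m+1})$, and the intercept contributes zero. Therefore $1/2\le C(\Pi^m+B\Pi^{m+1})$ for a constant $C$, which proves the bound.

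For attainment, write each edge with $s\ge1$ factors as a finite difference:
\[
 \prod_{k=1}^sy_k=\frac1{s!\,\varepsilon^s}\sum_{i=0}^s(-1)^{s-i}\binom si\prod_{k=1}^s(1+i\varepsilon y_k).
\]
The term $i=0$ joins the intercept, so $s$ fitted edges suffice. Together these give an exact fit with $\Pi=O(\varepsilon)$ and $B=O(\varepsilon^{-(m+1)})$.
\end{proof}

\noindent\emph{Practical reading.} Base means should be reported alongside gate scores. Means that are large on the scale of the target, and are cancelled by the intercept or by each other, warn that the scores may understate the interactions. Bounding the means rules out hiding. The scale normalization $\E g_{jk}=1$ does not.

\section{Worked Examples}

\paragraph{The synthetic benchmark}
The benchmark of~\cite{kzc} has four independent source series and two true gates. With these four inputs, $R=4$ and $\Gamma=2$, so both parts of Corollary~\ref{cor:rank} apply. Some minimizing sequences rank a false modulator first by any prescribed margin. This is consistent with the recovery reported in~\cite{kzc}, which uses finite networks trained for a finite time. It shows that near-optimality of $\mathcal L_\lambda$ alone cannot account for that recovery.

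\paragraph{Disjoint edges}
Suppose the edges of a bounded \GNAVAR{} truth involve disjoint sets of variables, and $R=n$. Its bases and gates number at most $n$, so the finite-difference identity gives \emph{exact} fits with gates arbitrarily close to one. There is no conflict with the identifiability theorem of~\cite{kzc}, whose direct-sum assumption fails when every edge may use every variable.

\paragraph{Irrelevant series}
Let $r\ge2$ sources each be modulated by the same two further variables, and add $u$ irrelevant inputs. Suppose Assumption~\ref{ass:nd} holds and every input is fitted as a source. The structure is two-ended, with $\Gamma=2r$ and $R=r+2+u$. The interactions are therefore hidden exactly when $u\ge r-1$. Adding independent noise series to a data set can move it across the threshold.

\section{Related Work}

Diverging terms and nonexistent optima are familiar in low-rank tensor approximation~\cite{dsl}, and Zhou, Wong and He~\cite{zwh} show that some penalties fail to prevent them in tensor regression. Here the truth has an exact finite representation, and it is the penalty that causes the divergence. Penalties aimed at additivity also appear for gated experts~\cite{nae} and dense networks~\cite{quad}. Those architectures and penalties differ from ours, and our results make no claim about them.

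Apart from the unrestricted bases, \eqref{eq:limit} is a border rank decomposition whose terms coalesce at a prescribed point. Such local versions of secant varieties are studied by Landsberg and Micha{\l}ek~\cite{lm}. Dutta et al.~\cite[Lemma~7]{dgijl} prove that a form of degree $s\ge N-1$ with a local border Waring decomposition of length $N$ is divisible by the $(s-N+1)$st power of the limiting linear form. This yields lower bounds of size at most $s+1$. Ordinary border rank bounds, including the recent ones for Kruskal tensors~\cite{bl}, cannot exceed $r+2$ for our tensor $T$. The splitting theorem of Lovitz and Petrov~\cite{lp} does add contributions from all the factors, but it concerns exact linear relations. Proposition~\ref{prop:general} gives a bound of order $rs$ for limits, for $r$ terms of order $s$. We know of no earlier bound of that order for limits, and no earlier study of the gate-count threshold.

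Several ingredients are borrowed. Extracting a coefficient from $\prod_k(1+ty_k)$ is Ben-Or's interpolation trick (see~\cite{sw}). Computing products from small inputs and large output weights is standard for neural networks~\cite{ltr}. The commutator in Proposition~\ref{prop:second} is in the spirit of Strassen's bound~\cite{strassen}, and Proposition~\ref{prop:ends} is a pivoted form of the substitution method~\cite{bcs}. The rescaling in Lemma~\ref{lem:balance} is a maximum-volume analogue of Forster's~\cite{forster}, and the passage to a limiting matroid is a standard idea for valuated matroids~\cite{dw}.

\section{Discussion: The Exact Threshold in General}

We have not proved that $\Gamma<R$ is necessary for every nondegenerate structure, and we know of no counterexample. Outside the two classes in Theorem~\ref{thm:main}(1), our argument loses a constant by averaging over the true edges, and a logarithm by treating one edge order at a time. Our results also concern the objective and its near-minimizers. Proposition~\ref{prop:path} shows that descent toward a hidden fit need not meet a barrier, but we do not determine how far a given optimizer and network will follow such a path.

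\section{Conclusion}

Nearly trivial gates do not imply a nearly additive model. A gated autoregression can hide every interaction structure that has fewer gates than the model has edges. For nondegenerate truths, this count is exact in the pairwise and two-ended cases, and correct up to a logarithmic factor in all cases. Below the threshold, gate scores carry evidence about interactions only together with some control of the bases, whose means must diverge for the interactions to disappear from view.

\end{document}
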